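# Sample Complexity of the Optimal Fair Classifier via Anti-Hadamard Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier can be nearly fair and nearly optimal, yet treat most individuals differently from the optimal fair classifier. Xian, Yin and Zhao showed that under demographic parity, with $m$ groups and $k$ classes, a linear program approaches the optimal error rate from polynomially many samples. We determine how far this guarantee extends from the error rate to the decisions. For $3\le m\le k$, any algorithm that recovers all but an $\varepsilon$ fraction of the optimal decisions needs $m^{\Omega(k)}/\varepsilon^2$ samples in the worst case, even when it is given the Bayes optimal score. As $m$ grows, the sample complexity is $m^{(1+o(1))k}/\varepsilon^2$, and their linear program attains it when the group weights are known. The obstruction is already present in the population: the Bayes classifier can have disparity $m^{-(1/2-o(1))k}$ while the optimal fair classifier overturns 98% of its decisions. With two groups, in contrast, two runs of the program on independent samples of size $n$ disagree on an $O(k/\sqrt n)$ fraction of individuals, for all continuous score distributions, and this rate is tight.

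## 1 Introduction

Fair learning algorithms are usually judged by two numbers, the error rate and the disparity between groups. A person subject to the classifier sees only a decision. Classifiers with similar error rates and disparities can decide differently on many people, and fairness interventions have been observed to increase this arbitrariness (Long et al., 2023).

One remedy is to aim for a canonical classifier. For *demographic parity* (DP), Xian, Yin and Zhao (2023) identify one for any number $m$ of groups and $k$ of classes: the optimal fair classifier transports each group's Bayes scores to a Wasserstein barycenter. When the scores are continuous, each transport is unique, adds one offset per class, and belongs to a class of Natarajan dimension $k-1$. From $n$ unlabeled samples per group, their linear program (LP) attains the optimal error rate and the required fairness up to $\widetilde O(\sqrt{k/n}+k^2/n)$.

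Since the target is unique and has low complexity, one may hope to strengthen this theorem so that the learned classifier also makes the same *decisions* as the target. We show that the cost of doing so is governed by how ill-conditioned a certain kind of 0/1 matrix can be. The cost is polynomial with two groups or two classes, and up to superexponential in the multi-group, multi-class setting.

**Contributions.** We consider attribute-aware classifiers and a known Bayes score, and assume only that the score distributions are continuous.

1. We construct problems where the Bayes classifier has disparity $m^{-(1/2-o(1))k}$ and the optimal fair classifier relabels almost everyone. The exponent is the best possible (Section 3).
2. We show that recovering the optimal decisions takes $2^{\Theta(k)}/\varepsilon^2$ samples with three groups, and $m^{(1+o(1))k}/\varepsilon^2$ samples as $m\le k$ grows. The lower bound holds for every algorithm, and the upper bound for the LP (Section 4.1).
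3. We show that the worst-case disagreement between independent runs of the LP is $\Theta(k/\sqrt n)$ with two groups, and has an exponential dependence on $k$ with three (Section 4.2).

### 1.1 Related Work

**Table 1.** Worst-case expected disagreement of the LP with $n$ samples per group, for large $n$.

| Problem Setting | With the Optimal Fair Classifier | Between Two Runs |
|---|---|---|
| Two groups | $O(k^{3/2}/\sqrt n)$ | $\Theta(k/\sqrt n)$ |
| Three groups | $2^{\Theta(k)}/\sqrt n$ | $2^{\Theta(k)}/\sqrt n$ |
| $m\le k$ groups, $m\to\infty$ | $m^{(1/2+o(1))k}/\sqrt n$ | $m^{(1/2+o(1))k}/\sqrt n$ |

**Post-Processing.** Before Xian et al. (2023), the optimal classifier under DP was known for binary labels (Zeng et al., 2022) and for two groups (Denis et al., 2021). The matrix constant in our bounds equals 1 in both cases. Later methods cover other criteria and attribute-blind prediction, with guarantees on risk and constraint violation (Xian and Zhao, 2024; Chzhen et al., 2025; Zhang et al., 2026). The minimax lower bounds of Zeng et al. (2024) and Hou and Zhang (2024) concern excess risk with binary labels.

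**Semi-Discrete Optimal Transport.** The closest results on decisions concern transport to a given target with $k$ atoms. Bansil and Kitagawa (2020) show that changing the target from $q$ to $q'$ changes the cells by a total mass of at most $4k\|q-q'\|_1$. We use their observation that the graph of exchanges between cells is acyclic. Under regularity assumptions, the map can be estimated at rate $n^{-1/2}$ (Pooladian et al., 2023; Sadhu et al., 2023), and Genans et al. (2025) obtain $O(k^2/\sqrt n)$ with a distribution-dependent constant. In our setting the target is an unknown barycenter, and the constants do not depend on the distributions.

## 2 Preliminaries

**Notation.** Let $[k]=\{1,\dots,k\}$, let $\Delta_k$ be the probability simplex, and write $q(B)=\sum_{i\in B}q_i$. Total variation distance is $\mathrm{TV}$. The letters $c,C$ denote positive universal constants that may change between occurrences. Throughout, $m,k\ge2$.

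**Problem Setup.** Since the Bayes score is given, we identify an individual with a pair $x=(s,a)$ of a score $s\in\Delta_k$ and a group $a\in[m]$. The true label is $i$ with probability $s_i$. Group $a$ has weight $w_a>0$ and score distribution $r_a$. A randomized classifier $h$ maps individuals to $\Delta_k$. Its accuracy and output distributions are
$$\mathrm{acc}(h)=\sum_a w_a\int\langle s,h(s,a)\rangle\,dr_a(s),\qquad p_a(h)=\int h(s,a)\,dr_a(s).$$
It is *$\alpha$-fair* if $\Delta_{\rm DP}(h):=\max_{a,a'}\|p_a(h)-p_{a'}(h)\|_\infty\le\alpha$.

**Assumption 2.1 (Continuity).** For all $a$, $i\ne j$ and $b\in\mathbb R$, we have $r_a(s_i-s_j=b)=0$.

We assume this throughout. It follows from the continuity assumption of Xian et al. (2023), and our hard instances have densities, so they satisfy both. The most accurate $\alpha$-fair classifier $h^*$ is then deterministic and unique up to null sets (Lemma B.1).

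**Definition 2.2 (Disagreement).** The disagreement between two classifiers is
$$\mathrm{dis}(h,h')=\frac1m\sum_a\int \mathrm{TV}\big(h(s,a),h'(s,a)\big)\,dr_a(s).$$

For deterministic classifiers, this is the fraction of individuals labeled differently, averaged over groups. By convexity, the term for group $a$ is at least $\mathrm{TV}(p_a(h),p_a(h'))$.

**The LP Post-Processor.** For offsets $\lambda\in\mathbb R^{m\times k}$, define
$$I_\lambda(s,a)=\operatorname*{arg\,max}_{i\in[k]}\,(w_as_i+\lambda_{a,i}).$$
Let $h_\lambda(x)$ be the largest index in $I_\lambda(x)$, and call $x$ *tied* at $\lambda$ if $|I_\lambda(x)|\ge2$. The Bayes classifier is $h_0$.

A sample $S$ consists of $n$ independent draws from each $r_a$. The LP computes a most accurate $\alpha$-fair classifier $\hat z$ for the empirical distributions $\hat r_a$. It then returns $\hat h_S=h_\psi$, for any offsets $\psi$ such that $\hat z(x)$ is supported on $I_\psi(x)$ at every sample point. Our results hold for every measurable choice of $\hat z$ and $\psi$.

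This is Algorithm 2 of Xian et al. (2023), run with the true weights $w_a$. No uniform bound on disagreement is possible with estimated weights. Indeed, if two groups of almost equal weight have scores concentrated near different vertices, the optimal exactly fair classifier gives everyone the label of the larger group.

**Partite Matrices.** Our bounds are stated in terms of the following constant.

**Definition 2.3.** A 0/1 matrix is *$m$-partite* if its rows can be colored with $m$ colors so that rows of the same color have disjoint supports. Let $\chi_m(\ell)$ be the largest absolute value of an entry of $M^{-1}$, over invertible $m$-partite matrices $M$ of order $\ell$.

The constant is nondecreasing in $m$, and also in $\ell$, since one can append a diagonal 1. For $m\ge\ell$ the coloring is no restriction, and we write $\chi(\ell)$. Matrices with such large inverses were named *anti-Hadamard* by Graham and Sloane (1984). The following theorem builds on a construction of Håstad (1994).

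**Theorem 2.4 (Alon and Vu, 1997).** $\chi(\ell)=\ell^{(1/2+o(1))\ell}$ as $\ell\to\infty$.

## 3 Instability of the Optimal Fair Classifier

In this section, we show that $\chi_m$ measures how strongly the optimal fair classifier can react to a small disparity, and then we estimate it.

### 3.1 Characterization by Partite Matrices

Suppose each group partitions the classes into blocks, and each individual's score is nearly uniform on one block of their group. An accurate classifier labels individuals within their blocks. Under DP, its common output distribution must then give every block the mass that the block has in its group. This is a linear system with an $m$-partite matrix, and an ill-conditioned one gives the following example.

**Theorem 3.1 (Instability).** Let $\alpha=0$, $w_a=1/m$, $\chi=\chi_m(k-1)$ and $t\in(0,1]$. There are two problems $\mu^0,\mu^t$, whose score distributions have densities, such that:

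1. They differ in only one group $a_0$, where $\mathrm{TV}(r^t_{a_0},r^0_{a_0})\le t/\chi$ and $\mathrm{KL}(r^t_{a_0}\,\|\,r^0_{a_0})\le400kt^2/\chi^2$.
2. The Bayes classifier is exactly fair on $\mu^0$.
3. The output distributions of their optimal fair classifiers are at total variation distance at least $0.99t$.

Take $t=1$. On $\mu^1$ the Bayes classifier has disparity at most $1/\chi$, and relabeling a $1/\chi$ fraction of one group suffices to make it fair. The *optimal* fair classifier instead relabels at least a $0.99-1/\chi$ fraction of every group. The same constant limits this amplification on all problems.

**Theorem 3.2 (Maximum Amplification).** For all $\alpha$, weights and score distributions,
$$\mathrm{dis}(h_0,h^*)\le 2mk^3\chi_m(k)\,\Delta_{\rm DP}(h_0).$$

### 3.2 Dependence on the Number of Groups

Two-partite matrices are totally unimodular, so $\chi_2(\ell)=1$. A third color allows exponential growth, and further colors raise the base to about $\sqrt m$.

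**Theorem 3.3 (Growth of $\chi_m$).** For $m\ge3$ and $\ell\ge1$,
$$2^{\lfloor(\ell-1)/3\rfloor}\le\chi_m(\ell)\le\min(m,\ell)^{\ell/2}.$$
Moreover, $\chi_m(\ell)\ge m^{(1/2-o(1))\ell}$ as $m\to\infty$, uniformly in $\ell\ge m-1$.

The last bound chains Alon–Vu matrices of order below $m$, so that their amplifications multiply while the colors are reused.

## 4 Finite Sample Disagreement

We first compare a learned classifier with $h^*$, and then with a rerun on fresh data.

### 4.1 Recovering the Optimal Decisions

**Theorem 4.1 (Sample Complexity, Lower Bound).** Let $\alpha=0$ and $w_a=1/m$. For every algorithm that maps $n$ labeled samples per group to a classifier $\tilde h$, there is a problem on which
$$\mathbb E\,\mathrm{dis}(\tilde h,h^*)\ge\frac1{10}\min\Big(1,\frac{\chi_m(k-1)}{30\sqrt{kn}}\Big).$$

The algorithm may be randomized, and $\tilde h$ need not be fair or use offsets.

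**Theorem 4.2 (Sample Complexity, Upper Bound).** Let $\kappa=1$ if $m=2$, and $\kappa=1+k\chi_m(k)$ otherwise. For all $\alpha$, weights and score distributions,
$$\mathbb E\,\mathrm{dis}(\hat h_S,h^*)\le \frac{C\,m\,\kappa\,k^{3/2}}{\sqrt n}.$$

Let $n^*(m,k,\varepsilon)$ be the least $n$ for which some algorithm guarantees $\mathbb E\,\mathrm{dis}(\tilde h,h^*)\le\varepsilon$ on all problems with $\alpha=0$ and equal weights. Theorems 3.3, 4.1 and 4.2 give our main result.

**Corollary 4.3.** For $0<\varepsilon<1/10$,
$$\frac{c\,\chi_m(k-1)^2}{k\,\varepsilon^2}\le n^*(m,k,\varepsilon)\le\frac{C\,m^2k^5\chi_m(k)^2}{\varepsilon^2}.$$
In particular, $n^*=m^{\Theta(k)}/\varepsilon^2$ for $3\le m\le k$ and large $k$. As $m\to\infty$, uniformly in $k\ge m$,
$$n^*(m,k,\varepsilon)=m^{(1+o(1))k}/\varepsilon^2.$$

With $m=k$, learning a classifier that has only $k^2$ offsets thus takes $k^{(1+o(1))k}$ samples, although polynomially many suffice to approach its error rate and fairness.

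### 4.2 Agreement Between Independent Runs

Let $S$ and $S'$ be independent samples. By the triangle inequality, Theorem 4.2 also bounds $\mathbb E\,\mathrm{dis}(\hat h_S,\hat h_{S'})$. For two groups, a different argument saves a factor of $\sqrt k$.

**Theorem 4.4 (Reruns, Upper Bound).** Let $m=2$. For all $n$, $\alpha$, weights and score distributions,
$$\mathbb E\,\mathrm{dis}(\hat h_S,\hat h_{S'})\le Ck/\sqrt n.$$

For the analysis only, we perturb the fairness constraints by Laplace noise of scale $1/n$. The influence of one sample on an individual's label is then controlled by the probability that this individual is tied. These probabilities sum to $O(k)$ over the sample, and an $L^1$ Poincaré inequality combines the influences.

The rate is tight, and no polynomial bound in $k$ holds for three groups.

**Theorem 4.5 (Reruns, Lower Bound).** Let $\alpha=0$ and $w_a=1/m$. For $k\ge C$ and all sufficiently large $n$, there is a problem on which
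$$\mathbb E\,\mathrm{dis}(\hat h_S,\hat h_{S'})\ge\begin{cases}c\,k/\sqrt n&\text{if }m=2,\\ c\,\chi_m(k-1)/\sqrt{kn}&\text{if }m\ge3.\end{cases}$$

## 5 Further Related Work

**Conditioning of Linear Programs.** Lin et al. (2020) show that the fixed-support barycenter LP is a minimum-cost flow problem for two measures but not for three. De Loera and Onn (2006) show that three-index transportation programs can encode arbitrary linear programs. These results suggest that a third group matters, but they do not give the joint dependence on $m$ and $k$. Our sensitivity lemma follows the circuit method of Cook et al. (1986). What we add is the reduction of the barycenter problem's circuits to partite matrices.

**Stability.** Cooper et al. (2024) study disagreement under resampling in fair classification. The change of measure behind Theorem 4.4 adapts objective perturbation from differential privacy (Chaudhuri et al., 2011).

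## 6 Conclusion

The finite sample guarantee of Xian et al. (2023) extends to individual decisions with no regularity beyond continuity, but at a cost of $m^{(1+o(1))k}$ samples that no algorithm can avoid. With two groups, $O(k^2/\varepsilon^2)$ samples make the decisions of their LP reproducible up to an $\varepsilon$ fraction.

We have not determined the base of the exponential for fixed $m\ge3$. Our lower bounds use exact parity and highly concentrated densities, and they do not rule out stable learning of a smoothed, slightly suboptimal classifier.

## A Proofs for Section 3

This section proves Theorems 3.1 and 3.3. Theorem 3.2 is proved at the end of Appendix B.

Let $M$ be an invertible $m$-partite matrix of order $k-1$, and view its rows as subsets of $[k-1]$. Let $\mathcal P_a$ be the partition of $[k]$ whose blocks are the rows of color $a$ and the *remainder*, the set of classes that these rows do not cover. The remainder contains class $k$. Let $s_B\in\Delta_k$ be uniform on $B$.

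**Lemma A.1.** Let $\alpha=0$, $w_a=1/m$, $0<\eta<1/(2k)$ and $q\in\Delta_k$. Suppose group $a$ has score distribution
$$\sum_{B\in\mathcal P_a}q(B)\,\nu_{a,B},\tag{1}$$
where $\nu_{a,B}$ is any probability measure, possibly discrete, on $\{s\in\Delta_k:\|s-s_B\|_\infty\le\eta\}$. Then the common output distribution $q'$ of any optimal fair classifier satisfies $\mathrm{TV}(q',q)\le C_M\eta$, where $C_M$ depends only on $M$ and $m$.

*Proof.* Within a group, the measures $\nu_{a,B}$ have disjoint supports, so an individual's block is a function of the score. Set
$$A=\frac1m\sum_a\sum_{B\in\mathcal P_a}\frac{q(B)}{|B|}.$$
Consider the classifier that gives an individual of block $B$ the label $i\in B$ with probability $q_i/q(B)$. It has output distribution $q$ in every group, and accuracy at least $A-\eta$.

A classifier that labels a mass $L_a$ of group $a$ outside their own blocks has accuracy at most $A+\eta-\sum_aL_a/(mk)$. An optimal fair classifier therefore has $L_a\le2mk\eta$. For each $B\in\mathcal P_a$, it satisfies $|q'(B)-q(B)|\le L_a$. Since $M$ is invertible and $q'-q$ sums to zero, the claim follows. ∎

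**Proof of Theorem 3.1.** Choose $M$ with $|(M^{-1})_{ij}|=\chi$. Take column $j$ of $M^{-1}$, and append a $k$-th coordinate that makes its sum zero. The resulting vector has $\ell_1$ norm at least $2\chi$. Let $v$ be its normalization to $\|v\|_1=1$, and let $a_0$ be the color of row $j$.

Then $v(B)=0$ for every block of every partition, with two exceptions: row $j$ and the remainder of $\mathcal P_{a_0}$. On these two blocks, $|v(B)|\le1/(2\chi)$. For $\tau\in[0,1]$, define $q^\tau\in\Delta_k$ by
$$q^\tau_i=\frac{0.005}{k}+0.995\big(|v_i|+(2\tau-1)v_i\big).$$
We have $\mathrm{TV}(q^t,q^0)=0.995t$.

Choose $\eta<1/(2k)$ with $C_M\eta\le0.005t$. Let $\nu_{a,B}$ have a density, be supported as in Lemma A.1, and make each $i\in B$ the largest coordinate with probability $q^0_i/q^0(B)$. This is possible because the scores near $s_B$ whose unique largest coordinate is $i$ form a nonempty relatively open set. Define $\mu^0$ and $\mu^t$ by (1), with $q=q^0$ and $q=q^t$ and the same $\nu_{a,B}$.

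Only two block masses of group $a_0$ change. Each changes by at most $t/\chi$, and each is at least $1/(200k)$. This gives the total variation bound, and also
$$\mathrm{KL}(r^t_{a_0}\,\|\,r^0_{a_0})\le\sum_{B\in\mathcal P_{a_0}}\frac{(q^t(B)-q^0(B))^2}{q^0(B)}\le\frac{400kt^2}{\chi^2}.$$
On $\mu^0$, the Bayes classifier has output distribution $q^0$ in every group, so it is fair and hence optimal. On $\mu^t$, Lemma A.1 places the optimal output distribution within $0.005t$ of $q^t$, and so at least $0.99t$ from $q^0$. ∎

**Proof of Theorem 3.3.**

*Upper Bound.* Each column has at most $\min(m,\ell)$ ones. Hadamard's inequality bounds every cofactor by $\min(m,\ell)^{\ell/2}$, and the determinant is a nonzero integer.

*Three Colors.* Let $T=\lfloor(\ell-1)/3\rfloor$. Consider the system consisting of $y_0=1$ and, for $t\in[T]$,
$$y_{t-1}+x_t=0,\qquad y_{t-1}+z_t=0,\qquad x_t+z_t+y_t=0.$$
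Give these three families the colors 1, 2 and 3, and give $y_0=1$ the color 3. The matrix is 3-partite, triangular with unit diagonal, and of order $3T+1\le\ell$. The solution is a column of its inverse, and $y_T=2^T$.

*Many Colors.* Split $\ell\ge m-1$ into $T=\lceil\ell/(m-1)\rceil$ parts $d_1,\dots,d_T$ that are as equal as possible. Then $\lfloor(m-1)/2\rfloor\le d_t\le m-1$. After permuting rows and columns, there are 0/1 matrices $A_t$ of order $d_t$ with $|(A_t^{-1})_{11}|=\chi(d_t)$.

Form $M$ from $\mathrm{diag}(A_1,\dots,A_T)$ by adding, for each $t\ge2$, a 1 in the first row of block $t$ and the first column of block $t-1$. It is block triangular, hence invertible. With $e_1$ the first unit vector, the solution of $Mx=e_1$ has blocks
$$x^{(1)}=A_1^{-1}e_1,\qquad x^{(t)}=-x_1^{(t-1)}A_t^{-1}e_1.$$
Thus $|x_1^{(T)}|=\prod_t\chi(d_t)$, which is at least $m^{(1/2-o(1))\ell}$ by Theorem 2.4.

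It remains to color the rows. Let $R_t$ consist of the rows of block $t$ and, if $t<T$, the first row of block $t+1$. Any two rows with intersecting supports lie in a common $R_t$. Each $R_t$ has at most $m$ rows, and shares at most one row with $R_1\cup\dots\cup R_{t-1}$. We can therefore color $R_1,R_2,\dots$ in order, using distinct colors within each. ∎

## B Sensitivity of the Barycenter Problem

We use a perturbed version of the usual dual program (cf. Xian and Zhao, 2024). Let $\rho=(\rho_1,\dots,\rho_m)$ be a finite measure on individuals that is either finitely supported or satisfies Assumption 2.1. Write $p_a^\rho(z)=\int z\,d\rho_a$. Define
$$H=\Big\{\lambda\in\mathbb R^{m\times k}:\sum_a\lambda_a=0\Big\},\qquad D_\rho(\lambda)=\int\max_i(w_as_i+\lambda_{a,i})\,d\rho(s,a)+\frac\alpha2\|\lambda\|_1.$$
Matrix norms are entrywise. Set $\Lambda=k$ if $\alpha=0$, and $\Lambda=2/\alpha$ otherwise. For $\theta\in\mathbb R^{m\times k}$, we say that $\lambda$ *solves* $(\rho,\theta)$ if it minimizes $D_\rho(\lambda)-\langle\theta,\lambda\rangle$ over $H\cap[-\Lambda,\Lambda]^{m\times k}$.

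Let $G(b)=\frac\alpha2|b|$ on $[-\Lambda,\Lambda]$, and $G=+\infty$ elsewhere. By the subdifferential sum rule, $\lambda\in H$ solves $(\rho,\theta)$ if and only if there are a classifier $z$ supported on $I_\lambda$, a vector $q\in\mathbb R^k$ and a matrix $u$ with
$$p^\rho_a(z)=q+u_a+\theta_a,\qquad -u_{a,i}\in\partial G(\lambda_{a,i})\qquad\text{for all }a,i.\tag{2}$$

**Lemma B.1.** Suppose each $\rho_a$ is a probability measure. Then an optimal $\alpha$-fair classifier for $\rho$ exists. There is a solution $\lambda$ of $(\rho,0)$ such that every optimal $\alpha$-fair classifier is supported on $I_\lambda$, $\rho$-almost everywhere. In particular, under Assumption 2.1, $h^*=h_\lambda$ almost everywhere.

*Proof.* We first show that $D_\rho$ attains its minimum over all of $H$ inside the box. We have $D_\rho(0)\le1$ and
$$D_\rho(\lambda)\ge\sum_a\max_i\lambda_{a,i}+\frac\alpha2\|\lambda\|_1.$$
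The sum on the right is nonnegative on $H$, which settles the case $\alpha>0$. If $\alpha=0$, subtracting its mean from each $\lambda_a$ preserves both $H$ and $D_\rho$. After this, $\max_i\lambda_{a,i}\ge\|\lambda_a\|_\infty/k$, which settles the remaining case.

Let $\lambda$ be this minimizer. Its optimality conditions without the box give a classifier $z$ as in (2), with $\theta=0$, $|u_{a,i}|\le\alpha/2$ and $-\langle u,\lambda\rangle=\frac\alpha2\|\lambda\|_1$. A classifier $z'$ is $\alpha$-fair exactly when $p_a^\rho(z')=q'+u'_a$ for some $q'$ and $\|u'\|_\infty\le\alpha/2$. In that case,
$$\mathrm{acc}(z')=\int\langle w_as+\lambda_a,z'\rangle\,d\rho-\langle u',\lambda\rangle\le D_\rho(\lambda).$$
The $\alpha$-fair classifier $z$ attains equality, and equality requires support on $I_\lambda$. ∎

We will repeatedly use the following observation. Let $x=(s,a)$, $i\in I_\lambda(x)$, $j\in I_{\lambda'}(x)$ and $d=\lambda'-\lambda$. Adding the two defining inequalities gives
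$$d_{a,j}\ge d_{a,i},\quad\text{strictly unless both } j\in I_\lambda(x)\text{ and } i\in I_{\lambda'}(x).\tag{3}$$

**Lemma B.2.** Consider $N$ independent draws from $r_a$, with empirical distribution $\hat r_a$.

1. Almost surely, at every $\lambda\in\mathbb R^{m\times k}$, fewer than $k$ of the draws are tied.
2. $\mathbb E\sup_E|\hat r_a(E)-r_a(E)|\le C\sqrt{k/N}$, where $E$ ranges over the sets $\{h_\lambda\ne h_{\lambda'}\}$ and $\{h_\lambda\in U\}$ with $U\subseteq[k]$.

*Proof.* Given $k$ tied points, choose a tied pair of classes for each. These $k$ edges on $k$ vertices contain a cycle $i_1,\dots,i_L,i_{L+1}=i_1$, with $L\ge2$, witnessed by distinct draws $s^1,\dots,s^L$. The offsets cancel around the cycle, so $\sum_t(s^t_{i_t}-s^t_{i_{t+1}})=0$. There are finitely many such events, and each has probability zero by Assumption 2.1.

For the second claim, the tie-breaking rule makes (3) strict whenever $h_\lambda(x)=i\ne j=h_{\lambda'}(x)$. The directed graph of label changes is therefore acyclic. If two labelings have the same class counts, this graph is also balanced, so it is empty. Hence the rules $h_\lambda$ induce at most $\binom{N+k-1}{k-1}$ labelings of any $N$ points.

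Each of the two families thus cuts out at most $2^k\binom{N+k-1}{k-1}^2$ subsets, and so has VC dimension $O(k)$. For a family of VC dimension $V$, the expected uniform deviation is at most $C\sqrt{V/N}$ (Vershynin, 2018, Theorem 8.3.23). ∎

Say that $x$ *flips* between $\lambda$ and $\lambda'$ if it is untied at both and $h_\lambda(x)\ne h_{\lambda'}(x)$.

**Lemma B.3 (Sensitivity).** Let $\lambda$ solve $(\rho,\theta)$, let $\lambda'$ solve $(\rho,\theta')$, and let $\kappa$ be as in Theorem 4.2. Every point that flips has $\rho$-mass at most $\kappa\|\theta'-\theta\|_1$. In each group, the points that flip have total mass at most $k\kappa\|\theta'-\theta\|_1$.

*Proof.* Take $(z,q,u)$ and $(z',q',u')$ from (2), and let $d=\lambda'-\lambda$. For each *arc* $(a,i,j)$ with $i\ne j$, put $f_{a,ij}=\int z_iz'_j\,d\rho_a$. The vector $(f,\bar q,\bar u,\bar\theta)=(f,q'-q,u'-u,\theta'-\theta)$ solves the homogeneous system
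$$\sum_{j\ne i}(f_{a,ji}-f_{a,ij})=\bar q_i+\bar u_{a,i}+\bar\theta_{a,i}\qquad\text{for all }a,i.\tag{4}$$
It has $f\ge0$. By (3), $f_{a,ij}>0$ implies $d_{a,j}\ge d_{a,i}$. By monotonicity of $\partial G$, we have $d_{a,i}\bar u_{a,i}\le0$.

Call an arc *strict* if $d_{a,j}>d_{a,i}$. A point that flips contributes its whole mass to one strict arc, so it suffices to bound $f$ on strict arcs.

A *circuit* is a nonzero solution of (4) with inclusion-minimal support. Every solution is a sum of circuits whose nonzero entries have the same signs as its own (Rockafellar, 1969). Fix such a decomposition. Each circuit inherits the three sign conditions above, and the $\ell_1$ norms of their $\bar\theta$-parts sum to $\|\theta'-\theta\|_1$.

From now on, $(f,\bar q,\bar u,\bar\theta)$ denotes one of these circuits. We show that it uses fewer than $k$ strict arcs per group, each with flow at most $\kappa\|\bar\theta\|_1$. Summing over the circuits then proves the lemma.

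*Case $\bar\theta=0$.* Multiply (4) by $d_{a,i}$ and sum. Since $\sum_ad_a=0$,
$$\sum_{a,i,j}f_{a,ij}(d_{a,j}-d_{a,i})=\sum_{a,i}d_{a,i}\bar u_{a,i}\le0.$$
All terms on the left are nonnegative, so $f$ vanishes on strict arcs.

*Case $\bar\theta\ne0$.* Rescale so that one distinguished entry of $\bar\theta$ is $\pm1$. By minimality, the columns of (4) for the other nonzero variables are linearly independent. Hence the arcs used in each group form a forest on $[k]$, and there are fewer than $k$ of them. Isolated vertices count as trees.

If $m=2$, negate the equations of the second group. Each column then has at most one $+1$, at most one $-1$ and no other nonzero entry, so the system is totally unimodular. All nonzero entries of a circuit have equal absolute value, which gives $f\le1$.

For general $m$, call each nonzero entry of $\bar u$ or $\bar\theta$, other than the distinguished one, an *outlet*. By linear independence, each tree contains at most one outlet. Summing (4) over a tree $B$ without an outlet gives $\bar q(B)=0$, except that $\bar q(B)=\pm1$ if this tree contains the distinguished entry.

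These equations have full column rank on the support of $\bar q$. Otherwise, take a nonzero solution of their homogeneous version. Choose each outlet's value to cancel the total on its tree, and route the resulting balanced demands along the trees with signed flows. This gives a nonzero solution of (4) with strictly smaller support, a contradiction.

If $\bar q\neq0$, select an invertible square subsystem. It has order at most $k$, and it is $m$-partite because the trees of one group are disjoint. Its right side has at most one nonzero entry, equal to $\pm1$. Thus $\|\bar q\|_\infty\le\chi_m(k)$.

Finally, deleting an arc splits its tree into two parts, one of which has no outlet. Summing (4) over that part bounds the flow on the arc by $1+\|\bar q\|_1\le1+k\chi_m(k)$. ∎

**Corollary B.4.** Almost surely, whenever $\lambda$ solves $(\hat r,\theta)$, the classifiers $\hat h_S$ and $h_\lambda$ differ on at most $3k+k\kappa n\|\theta\|_1$ sample points of each group.

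*Proof.* Write $\hat h_S=h_\psi$, and take $\hat\lambda$ from Lemma B.1 applied to $\hat r$. Discard the points tied at $\psi$, $\hat\lambda$ or $\lambda$, of which there are fewer than $3k$ per group. On the others, $h_\psi=h_{\hat\lambda}$, because $\hat z$ is supported on both $I_\psi$ and $I_{\hat\lambda}$. Apply Lemma B.3 to $\hat\lambda$ and $\lambda$. ∎

**Proof of Theorem 3.2.** Let $\theta_a=p_a(h_0)-p_1(h_0)$, so that $\|\theta\|_1\le mk\,\Delta_{\rm DP}(h_0)$. By (2) with $u=0$, the offsets $\lambda=0$ solve $(r,\theta)$. By Lemma B.1, $h^*$ comes from a solution of $(r,0)$. Ties have measure zero, so Lemma B.3 and $\kappa\le2k\chi_m(k)$ give the result. ∎

## C Proofs for Section 4

**Proof of Theorem 4.1.** Apply Theorem 3.1 with $t=\min(1,\chi/(30\sqrt{kn}))$. Labels have the same conditional law in both problems, so the KL divergence between the laws of the labeled samples is at most $400nkt^2/\chi^2<1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

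For $\tau\in\{0,t\}$, let $q_*^\tau$ be the optimal output distribution on $\mu^\tau$, and define
$$L_\tau(h)=\frac1m\sum_{a\ne a_0}\mathrm{TV}(p_a(h),q_*^\tau).$$
On $\mu^\tau$, we have $\mathrm{dis}(h,h^*)\ge L_\tau(h)$. The groups $a\ne a_0$ are the same in both problems, so $L_0(h)+L_t(h)\ge0.99t/2$ for every $h$. Integrating against the minimum of the two sample laws gives
$$\mathbb E_{\mu^0}L_0(\tilde h)+\mathbb E_{\mu^t}L_t(\tilde h)\ge0.99t/4.$$
One of the two terms is at least $t/10$. ∎

**Proof of Theorem 4.2.** By Lemma B.1, $h^*=h_{\lambda^*}$, where $\lambda^*$ solves $(r,0)$. Set $\theta_a=p_a^{\hat r}(h^*)-p_a^r(h^*)$. By (2), $\lambda^*$ also solves $(\hat r,\theta)$.

Each $\theta_a$ is the error of an empirical distribution on $k$ outcomes, so $\mathbb E\|\theta\|_1\le m\sqrt{k/n}$. Corollary B.4 and Lemma B.2 give
$$\mathbb E\,\mathrm{dis}(\hat h_S,h^*)\le\frac{3k}n+mk\kappa\sqrt{\frac kn}+C\sqrt{\frac kn}.\qquad∎$$

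The proof of Theorem 4.4 needs two tools.

**Theorem C.1 ($L^1$ Poincaré Inequality; Talagrand, 1993; Ben Efraim and Lust-Piquard, 2008).** Let $g:\{\pm1\}^N\to\mathbb R$, let $\sigma$ be uniform, and let $\sigma^j$ be $\sigma$ with coordinate $j$ negated. Then
$$\mathbb E|g(\sigma)-\mathbb Eg|\le C\,\mathbb E\Big(\sum_j(g(\sigma)-g(\sigma^j))^2\Big)^{1/2}.$$

For the second tool, let $\theta\in\mathbb R^{2\times k}$ have density proportional to $\exp(-n\|\theta\|_1)$, so that $\mathbb E\|\theta\|_1=2k/n$. The solutions of $(\rho,\theta)$ form the subdifferential of the finite convex function $\theta\mapsto\max_\lambda(\langle\theta,\lambda\rangle-D_\rho(\lambda))$, where the maximum is over $H\cap[-\Lambda,\Lambda]^{2\times k}$. The solution $\lambda(\rho,\theta)$ is therefore unique for almost every $\theta$. Let $\pi_\rho$ be its law.

**Lemma C.2.** Let $\rho$ be finitely supported, and let $\rho'=\rho+\tau\delta_\xi$, where $\xi=(s,a)$ and $0\le\tau\le1/n$. Let $e_{a,i}$ be the matrix with a single 1 in position $(a,i)$.

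1. If $i\in I_\lambda(\xi)$ and $\lambda$ solves $(\rho,\theta)$, then $\lambda$ solves $(\rho',\theta+\tau e_{a,i})$. The converse holds when $I_\lambda(\xi)=\{i\}$.
2. For every Borel set $E$ of offsets, $\pi_\rho(E)\le3\pi_{\rho'}(E)$ and $\pi_{\rho'}(E\cap\{\xi\text{ untied}\})\le3\pi_\rho(E)$.

*Proof.* The two objectives differ by the function
$$\lambda'\mapsto\tau\big(\max_j(w_as_j+\lambda'_{a,j})-\lambda'_{a,i}\big).$$
It is minimized at $\lambda$, which gives the first implication. If $I_\lambda(\xi)=\{i\}$, it is constant near $\lambda$. This gives the converse, since a local minimizer of a convex function is global.

For the second claim, split $E$ into the sets $E_i=\{\lambda\in E:h_\lambda(\xi)=i\}$. Up to null sets, translation by $\tau e_{a,i}$ maps $\{\theta:\lambda(\rho,\theta)\in E_i\}$ into $\{\theta:\lambda(\rho',\theta)\in E_i\}$. It changes the density of $\theta$ by a factor of at most $\exp(n\tau)<3$. Summing over $i$ proves the first inequality. The second follows in the same way from the converse. ∎

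**Proof of Theorem 4.4.** We may assume $n\ge k^2$, since otherwise the bound is trivial. Write $S=(X_j)$ and $S'=(X'_j)$, with $2n$ positions. Let $J$ be a set of positions such that both $J$ and its complement contain at least $\lfloor n/2\rfloor$ positions of each group. Let $S''$ agree with $S$ on $J$ and with $S'$ elsewhere. We will show that
$$\mathbb E\,\#\{\ell\in J:\hat h_S(X_\ell)\ne\hat h_{S''}(X_\ell)\}\le C(k\sqrt n+k^2).\tag{5}$$
Lemma B.2, applied to the points in $J$, then gives $\mathbb E\,\mathrm{dis}(\hat h_S,\hat h_{S''})\le Ck/\sqrt n$. The same argument applies to $S'$ and $S''$, which agree on the complement of $J$. The theorem follows by the triangle inequality.

*Smoothing.* Let $\rho$ put mass $1/n$ on each point of $S$. Fix $U\subseteq[k]$, and for $\ell\in J$ define
$$F_\ell(S)=\pi_\rho\big(h_\lambda(X_\ell)\in U\big).$$
By Corollary B.4 with $\kappa=1$, averaged over $\theta$,
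$$\sum_{\ell\in J}\big|\mathbf 1[\hat h_S(X_\ell)\in U]-F_\ell(S)\big|\le2(3k+2k^2).\tag{6}$$
The same bound holds for $S''$.

*Replacing One Sample.* Fix $j\notin J$, and let $S^j$ be $S$ with $X_j$ replaced by $X'_j$. Let $\rho_j^+=\rho+\delta_{X'_j}/n$. We pass from the measure of $S$ to that of $S^j$ through five measures:
$$\rho_j^+-\frac{\delta_{X'_j}}{n},\qquad\rho_j^+-\frac{\delta_{X'_j}}{2n},\qquad\rho_j^+,\qquad\rho_j^+-\frac{\delta_{X_j}}{2n},\qquad\rho_j^+-\frac{\delta_{X_j}}{n}.$$
Solve all five with the same $\theta$. By Lemma C.2, the solutions for two consecutive measures both solve problems on the larger measure, with perturbations at $\ell_1$ distance $1/(2n)$. The point $X_\ell$ has mass $1/n$, so by Lemma B.3 it cannot flip between them.

The labels of $X_\ell$ at the two ends can therefore differ only if it is tied at one of the five solutions. Put
$$\beta_\ell=\pi_\rho(X_\ell\text{ tied}),\qquad\gamma_{\ell j}=\pi_{\rho_j^+}(X_\ell\text{ and }X'_j\text{ tied}).$$
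Applying the two inequalities of Lemma C.2 in turn,
$$|F_\ell(S)-F_\ell(S^j)|\le15\,\pi_{\rho_j^+}(X_\ell\text{ tied})\le45\beta_\ell+15\gamma_{\ell j}.\tag{7}$$

*Counting Ties.* Lemma B.2 gives $\sum_\ell\beta_\ell\le2k$ and $\sum_\ell\gamma_{\ell j}\le2k\,\pi_{\rho_j^+}(X'_j\text{ tied})$. In $\rho_j^+$, the group of $X'_j$ has $n+1$ exchangeable points of equal mass, and fewer than $k$ of them are tied at any offsets. Hence $\mathbb E\,\pi_{\rho_j^+}(X'_j\text{ tied})\le k/n$, and
$$\mathbb E\sum_{\ell,j}\gamma_{\ell j}\le4k^2.$$

*Combining the Influences.* Condition on the points in $J$ and on the unordered pairs $\{X_j,X'_j\}$ for $j\notin J$. Independent uniform signs determine which member of each pair belongs to $S$, and negating all signs gives $S''$. Theorem C.1 and (7) yield
$$\begin{aligned}\sum_{\ell\in J}\mathbb E|F_\ell(S)-F_\ell(S'')|&\le C\sum_{\ell\in J}\mathbb E\Big(\sum_{j\notin J}(F_\ell(S)-F_\ell(S^j))^2\Big)^{1/2}\\&\le C\,\mathbb E\sum_{\ell\in J}\Big(\sqrt{2n}\,\beta_\ell+\sum_{j\notin J}\gamma_{\ell j}\Big)\\&\le C(k\sqrt n+k^2).\end{aligned}$$
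Together with (6), this bounds the expected number of $\ell\in J$ for which exactly one of $\hat h_S(X_\ell)$ and $\hat h_{S''}(X_\ell)$ lies in $U$. A uniformly random $U$ separates any two distinct labels with probability $1/2$, so averaging over $U$ proves (5). ∎

**Proof of Theorem 4.5.** Fix an invertible $m$-partite matrix $M$ of order $k-1$. For $n>2k$, use the problem (1) with uniform $q$, radius $\eta=1/n$, and any densities $\nu_{a,B}$.

Let $\hat b_j$ be the empirical frequency of the block given by row $j$, within its group. Define $\hat q\in\mathbb R^k$ by
$$(\hat q_1,\dots,\hat q_{k-1})^\top=M^{-1}\hat b,\qquad\sum_i\hat q_i=1.$$
Every block $B$, including each remainder, then has empirical frequency $\hat q(B)$. When $\hat q\ge0$, Lemma A.1 applies to the empirical distributions, so the empirical output distribution of $\hat z$ is within $C_M/n$ of $\hat q$.

Passing from $\hat z$ to $\hat h_S$ changes fewer than $k$ sample points per group. Passing from the sample to the population costs at most $C\sqrt{k/n}$ in expected total variation, by Lemma B.2. With $\hat q'$ defined from $S'$, we obtain
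$$\mathbb E\,\mathrm{dis}(\hat h_S,\hat h_{S'})\ge\mathbb E\big[\mathrm{TV}(\hat q,\hat q')\,\mathbf 1[\hat q,\hat q'\ge0]\big]-C\sqrt{\frac kn}-\frac{2(C_M+k)}n.$$
The quantities $\sigma_i^2=n\operatorname{Var}(\hat q_i)$ do not depend on $n$, and the indicator tends to 1 in probability. The central limit theorem and Fatou's lemma give
$$\liminf_{n\to\infty}\sqrt n\;\mathbb E\,\mathrm{dis}(\hat h_S,\hat h_{S'})\ge\frac1{\sqrt\pi}\sum_i\sigma_i-C\sqrt k.\tag{8}$$
Groups are sampled independently, so $\sigma_i^2$ is at least the contribution of any one group.

*Two Groups.* Let the rows of $M$ be $\{1\},\{1,2\},\{2,3\},\dots,\{k-2,k-1\}$, colored alternately. For $i<k$,
$$\hat q_i=(\hat b_i+\hat b_{i-2}+\cdots)-(\hat b_{i-1}+\hat b_{i-3}+\cdots).$$
The two sums come from different groups. The rows in the first sum partition $[i]$, so $\sigma_i^2\ge\frac ik(1-\frac ik)$. Thus $\sum_i\sigma_i\ge ck$.

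*Three or More Groups.* Choose $M$ with $|(M^{-1})_{ij}|=\chi:=\chi_m(k-1)$. A draw from the group of row $j$ contributes $\pm\chi$ to $n\hat q_i$ if it falls in that row's block, and 0 if it falls in the remainder. Both events have probability at least $1/k$, so $\sigma_i\ge\chi/\sqrt{2k}$. By Theorem 3.3, this is exponential in $k$.

In both cases, the first term of (8) is at least twice the second once $k\ge C$, which proves the theorem. ∎
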